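\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}_3}
\newcommand{\Ir}{\mathcal{I}_\rho}
\newcommand{\Kr}{\mathcal{K}_\rho}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Exact Inertia Margin of Componentwise Sliding Mode Attitude Control under Per-Axis Gains or Constant Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study determines how much inertia uncertainty is tolerated by the boundary layer Sliding Mode Control (SMC) law of Mancini and Ruggiero, which multiplies a componentwise saturation by the nominal inertia matrix $J$. The true inertia $I$ is any constant symmetric matrix between $(1-\rho)J$ and $(1+\rho)J$, the lumped perturbation is bounded, and the commanded torque is assumed to be delivered. Let
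$\rho_*=\left(\max_i J_{ii}(J^{-1})_{ii}\right)^{-1/2}$.
If $\rho<\rho_*$, then large gains in any fixed ratio among the axes enforce the boundary layer, and a gain common to the three axes rejects every constant load strictly within its authority. If $\rho>\rho_*$, both statements are false. The key step shows that, in three dimensions, $I^{-1}J$ is diagonally stable on the whole uncertainty set as soon as its principal minors are positive on the whole set.
A freely chosen common gain can do better, since it tolerates every $\rho<1$ when $J$ is strictly diagonally dominant. However, no larger function of $\rho_*$ is a valid margin for all spacecraft. In particular, an arbitrarily small relative inertia error makes a suitable slender spacecraft spin up from rest at all large gains, although its linearized loop is stable. For the DEMETER satellite $\rho_*$ is $99.3\%$, whereas the original gain formula requires $\rho<50\%$.
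\end{abstract}

\end{frontmatter}

\section{Introduction}

The inertia of a spacecraft is never known exactly, and this is one of the main reasons for using Sliding Mode Control (SMC) in attitude maneuvers. A common design passes each component of the sliding variable through a relay, or through a saturation \cite{SS}, and multiplies the result by the nominal inertia $J$. The three channels are then decoupled if the true inertia $I$ equals $J$. Otherwise they interact through the matrix $K=I^{-1}J$.

Mancini and Ruggiero \cite{MR} combine this law with an Artificial Potential Field (APF) to handle pointing and actuation constraints, and they give the SMC gain in closed form. Their argument needs $\|K-\Id\|_1<1$, which already fails for $I=J/2$. For their tuning of the DEMETER satellite, a $\mu$-analysis places the critical uncertainty between $20\%$ and $30\%$. These tests certify stability below some level of uncertainty. They do not tell how far a better proof or a larger gain could go.

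In the literature on multivariable relay systems, the basic tool is diagonal stability \cite{KB}. In \cite{HKB}, this property of the input matrix is shown to be sufficient for reaching the sliding manifold, but a necessary and sufficient condition is obtained only for two inputs. In \cite{CBRO}, polytopic uncertainty is handled by linear matrix inequalities, but the conditions are only sufficient and use one diagonal Lyapunov function for all plants. Diagonal stability of a given $3\times3$ matrix is characterized in \cite{Cross,Kra}, and it is strictly stronger than positivity of the principal minors. These characterizations concern one matrix at a time. Finally, the products $J_{ii}(J^{-1})_{ii}$ form the diagonal of the relative gain array \cite{Bristol}, whose entries are known to measure the change of a single matrix element that causes singularity \cite{HS}. None of these works gives the exact inertia uncertainty at which the three-axis loop fails.

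This paper considers the set $(1-\rho)J\preceq I\preceq(1+\rho)J$ and the number
\begin{equation}
\rho_*(J)=\Big(\max_{i=1,2,3} J_{ii}\,(J^{-1})_{ii}\Big)^{-1/2}.
\label{eq:rho}
\end{equation}
Its contributions are the following.
\begin{enumerate}
\item Exact margin: $K$ is diagonally stable on the whole set if and only if $\rho<\rho_*$ (Proposition~\ref{prop:matrix}). As a result, for every $J$, $\rho_*$ is the threshold both for reaching the boundary layer with arbitrary gain ratios among the axes and for rejecting all constant loads within the authority of a common gain (Proposition~\ref{prop:margin}). In general, no diagonal Lyapunov function shared by all plants attains this threshold (Remark~\ref{rem:common}).
\item Common gain: the least gain that keeps the sliding variable bounded for all inertias and all perturbation torques of a given size is found (Proposition~\ref{prop:dominant}). Every $\rho<1$ is tolerated in every body frame if the ratio of the extreme principal moments is below $2+\sqrt3$, and this constant is sharp (Corollary~\ref{cor:kappa}).
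\item Divergent example: for every prescribed $\rho_*\in(0,1)$ and every $\rho\in(\rho_*,1)$, physically realizable matrices $J$ and $I$ are constructed for which no common gain works. At large gains, the full nonlinear APF/SMC loop spins up from rest without any disturbance (Proposition~\ref{prop:example}).
\end{enumerate}
The positive results concern the reaching phase under a bound on the lumped perturbation, as in Proposition~2 of \cite{MR}. They assume constant inertia and delivery of the commanded torque. The Lyapunov functions are classical and are credited where they are used. The main new argument is the proof of Proposition~\ref{prop:matrix}.

Section~2 collects notation and known facts, and Section~3 formulates the problem. The results are proved in Section~4 and evaluated on two spacecraft in Section~5. Section~6 concludes.

\section{PRELIMINARIES}
This section fixes the symbols and recalls two matrix results.

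\subsection{Notation}
The Euclidean norm and its induced norm are written $\|\cdot\|$, the induced $l^1$ norm is $\|\cdot\|_1$, and the maximum norm is $\|\cdot\|_\infty$. The symbols $\succ$ and $\succeq$ refer to the definite and semidefinite orders of symmetric matrices. The body axes $b_1,b_2,b_3$ form the standard basis of $\R^3$, and $\mathbf 1_3=b_1+b_2+b_3$. For $v\in\R^3$, $v^\times=[0,-v_3,v_2;\ v_3,0,-v_1;\ -v_2,v_1,0]$. The convention $\sign(0)=1$ is used. For $J\succ0$, $\kappa(J)$ is the ratio of the largest to the smallest eigenvalue, and $\|y\|_J^2=y^TJy$. For a unit vector $a$,
\[
r_J(a)=(a^TJa)(a^TJ^{-1}a),
\]
so that $\rho_*(J)=\min_i r_J(b_i)^{-1/2}$.

\subsection{Definitions and Lemmas}
\begin{definition}
A real square matrix $M$ is a P-matrix if all its principal minors are positive. It is diagonally stable if $DM+M^TD\succ0$ for some diagonal $D\succ0$. An inertia matrix $I\succ0$ is physical if each of its eigenvalues is smaller than the sum of the other two.
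\end{definition}

\begin{lemma}[Barker, Berman and Plemmons \cite{BBP}]\label{lem:BBP}
$M$ is diagonally stable if and only if $MX$ has a positive diagonal entry for every nonzero $X\succeq0$. Diagonally stable matrices are P-matrices, and the converse holds for matrices of order at most two.
\end{lemma}

\begin{lemma}[Kantorovich inequality \cite{HJ}]\label{lem:Kant}
For $J\succ0$ and $\|a\|=1$, it holds that $1\le r_J(a)\le(1+\kappa(J))^2/(4\kappa(J))$.
\end{lemma}

\section{MODELING AND PROBLEM STATEMENT}
This section recalls the closed loop of \cite{MR} and defines the two robustness properties under study.

\subsection{Attitude dynamics and control law}
Let $q$ be the attitude quaternion, $\omega$ the angular rate, $h$ the momentum of the reaction wheels and $d$ the external torque. Then
\begin{equation}
\dot q=\tfrac12\,q\otimes[0,\ \omega^T]^T,\qquad I\dot\omega=-\omega^\times H+\tau+d,\qquad \dot h=-\tau,\qquad H=I\omega+h.
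\label{eq:plant}
\end{equation}
The guidance supplies a reference rate $\omega^*=\omega^*(q)$. The reference quaternion $q^*$ obeys the same kinematics with rate $\omega^*$ and $q^*(0)=q(0)$, and $e_\epsilon$ is the vector part of $\overline{q^*}\otimes q$. The control law is
\begin{equation}
\sigma=\omega-\omega^*+\lambda e_\epsilon,\qquad \tau=-J\,\Gamma\sat(\sigma),\qquad \sat(\sigma)_i=\max\{-1,\min\{1,\sigma_i/S\}\}.
\label{eq:law}
\end{equation}
Here $J\succ0$ is the nominal inertia (denoted $I^*$ in \cite{MR}), $\lambda>0$, $S=\overline\sigma/\sqrt3>0$, and $\Gamma\succ0$ is diagonal. The choice $\Gamma=\gamma\Id$ of \cite{MR} is called a common gain. Differentiation of $\sigma$ gives the reaching dynamics
\begin{equation}
\dot\sigma=-K\,\Gamma\sat(\sigma)+w,\qquad K=I^{-1}J,\qquad w=I^{-1}(d-\omega^\times H)-\dot\omega^*+\lambda\dot e_\epsilon.
\label{eq:reach}
\end{equation}

\subsubsection{Assumptions}
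The true inertia is constant and belongs to
\[
\Ir(J)=\{I=I^T:\ (1-\rho)J\preceq I\preceq(1+\rho)J\},\qquad 0\le\rho<1.
\]
In other words, the moment of inertia about every axis is known up to a relative error $\rho$. As in \cite{MR}, the uncertainty set is not restricted to physical matrices. Where a counterexample is physical, this is stated.

The lumped perturbation $w$ is treated as a measurable input with $\|w\|\le\overline w$. In \cite{MR}, such a bound is derived from bounds on $\omega$, $H$ and $d$. The actuators are assumed to deliver the commanded torque, whose norm is at most $\sqrt3\,\|J\|\|\Gamma\|$.

\subsection{Problem statement}
\begin{definition}\label{def:prop}
Fix $J$ and $\rho$.
\begin{enumerate}[(i)]
\item A diagonal matrix $\Gamma_0\succ0$ has the reaching property if there is a constant $C$ with the following feature. For all $I\in\Ir(J)$, $S>0$, $\overline w\ge0$ and $\gamma>C\overline w$, every solution of \eqref{eq:reach} with $\Gamma=\gamma\Gamma_0$ enters the boundary layer $\|\sigma\|\le\overline\sigma$ in finite time and remains in it.
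\item The load property holds if, for all $I\in\Ir(J)$, $S>0$, $\Gamma=\gamma\Id$ and constant $w$ with $\|K^{-1}w\|_\infty<\gamma$, the equilibrium $\sigma=SK^{-1}w/\gamma$ of \eqref{eq:reach} is globally asymptotically stable.
\end{enumerate}
\end{definition}
For $\Gamma_0=\Id$, item (i) is the reaching statement of Proposition~2 in \cite{MR}. Item (ii) asks that a constant load be rejected with no gain to spare. Indeed, if $\|K^{-1}w\|_\infty>\gamma$, a component of $K^{-1}\sigma$ is unbounded along every solution. The objective is to find the values of $\rho$ for which these properties hold.

\section{INERTIA MARGINS OF THE CONTROL LAW}
The matrices $K$ are studied first. The result is then transferred to the reaching dynamics, and the common gain is examined last.

\subsection{Diagonal stability over the uncertainty set}
Let $\Kr(J)$ be the set of real matrices $M$ such that $JM$ is symmetric and the eigenvalues of $M$ lie in $[1-\rho,1+\rho]$. Equivalently, $M=\Id+J^{-1/2}EJ^{1/2}$ with $E=E^T$ and $\|E\|\le\rho$. This set is convex, contains $\Id$, and consists of the matrices $J^{-1}I$ with $I\in\Ir(J)$. It is mapped onto itself by $M\mapsto(1-\rho^2)M^{-1}$. Therefore
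\begin{equation}
\Kr(J)=\{(1-\rho^2)\,I^{-1}J:\ I\in\Ir(J)\}.
\label{eq:Kset}
\end{equation}
For diagonal $D\succ0$ and $J'=D^{-1/2}JD^{-1/2}$, the definitions also give
\begin{equation}
D^{1/2}\,\Kr(J)\,D^{-1/2}=\Kr(J'),\qquad \rho_*(J')=\rho_*(J).
\label{eq:scale}
\end{equation}

\begin{lemma}\label{lem:ell}
For every unit vector $a$,
\[
\{Ma:\ M\in\Kr(J)\}=\{a+y:\ \|y\|_J\le\rho\|a\|_J\},\qquad \min_{M\in\Kr(J)}a^TMa=1-\rho\sqrt{r_J(a)}.
\]
In particular, if $\rho^2r_J(a)<1$, then $a^TMa>0$ and $a^TM^{-1}a>0$ for all $M\in\Kr(J)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:ell}]
Write $J^{1/2}(Ma-a)=EJ^{1/2}a$. The right-hand side has norm at most $\rho\|a\|_J$. Every vector obeying this bound is obtained with $E$ a multiple of a reflection. This proves the first identity, and the second follows from the Cauchy--Schwarz inequality and its equality case. The last claim uses $(1-\rho^2)M^{-1}\in\Kr(J)$.
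\end{proof}

The proof of the main result will reduce a loss of diagonal stability to a matrix whose symmetric part has rank one. The next lemma attaches a sign to such matrices.

\begin{lemma}\label{lem:sign}
Let $\rho<\rho_*(J)$, and suppose that $M\in\Kr(J)$ has the form $M=nn^T+v^\times$. Then
\begin{equation}
(n^Tv)\prod_{i=1}^3 n_iv_i<0.
\label{eq:sign}
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:sign}]
The sign is computed in principal axes and then carried to the body axes by continuity. Put
\[
f(a)=(n^Ta)(v^Ta),\qquad \mathcal U=\{a:\ \|a\|=1,\ \rho^2r_J(a)<1\}.
\]

\emph{Step 1: $f$ has no zero on $\mathcal U$.} The principal minor of $M$ complementary to the first index is $n_2^2n_3^2-(n_2n_3-v_1)(n_2n_3+v_1)=v_1^2$. The form of $M$ is the same in every right-handed orthonormal basis. Hence, for every unit vector $a$,
\begin{equation}
a^TMa=(n^Ta)^2,\qquad (\det M)\,a^TM^{-1}a=(v^Ta)^2.
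\label{eq:squares}
\end{equation}
Both quantities are positive on $\mathcal U$ by Lemma~\ref{lem:ell}.

\emph{Step 2: the sign in principal axes.} Let $z_1,z_2,z_3$ be a right-handed orthonormal eigenbasis of $J$, with eigenvalues $\alpha_1,\alpha_2,\alpha_3$. Set $\tilde n_j=n^Tz_j$ and $\tilde v_j=v^Tz_j$. Each $z_j$ lies in $\mathcal U$, because $r_J(z_j)=1$. For a cyclic permutation $(j,k,l)$ of $(1,2,3)$, the symmetry of $JM$ reads $\alpha_k(\tilde n_k\tilde n_l-\tilde v_j)=\alpha_l(\tilde n_k\tilde n_l+\tilde v_j)$. Therefore
\[
f(z_j)=\tilde n_1\tilde n_2\tilde n_3\,t_j,\qquad t_j=\frac{\alpha_k-\alpha_l}{\alpha_k+\alpha_l}.
\]
Since $(1+t_j)/(1-t_j)=\alpha_k/\alpha_l$, the products $\prod_j(1+t_j)$ and $\prod_j(1-t_j)$ coincide. This means $t_1+t_2+t_3=-t_1t_2t_3$. Together with $n^Tv=\sum_jf(z_j)$ and $f(z_j)\ne0$, it gives
\begin{equation}
(n^Tv)\prod_{j=1}^3f(z_j)=-(\tilde n_1\tilde n_2\tilde n_3)^4(t_1t_2t_3)^2<0.
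\label{eq:principal}
\end{equation}

\emph{Step 3: the shape of $\mathcal U$.} Map a unit vector $a$ to the point $\xi$ of the standard triangle with coordinates $\xi_j=(z_j^Ta)^2$. Then
\[
\sqrt{r_J(a)}=\varphi(\xi):=\Big(\sum_j\alpha_j\xi_j\Big)^{1/2}\Big(\sum_j\xi_j/\alpha_j\Big)^{1/2}.
\]
The function $\varphi$ is concave, being a geometric mean of linear functions. Thus the subset $\mathcal C=\{\xi:\rho\varphi(\xi)\ge1\}$ of the triangle is convex, and $a\in\mathcal U$ exactly when $\xi\notin\mathcal C$.

The plane spanned by $z_k$ and $z_l$ contains a unit vector orthogonal to $n$. By Step~1 this vector is outside $\mathcal U$, so each edge of the triangle meets $\mathcal C$. On the edge in question,
\[
\varphi^2=1+\xi_k\xi_l\,\frac{(\alpha_k-\alpha_l)^2}{\alpha_k\alpha_l},
\]
which is largest at the midpoint. Hence $\mathcal C$ contains the three midpoints and their convex hull $\{\xi:\max_j\xi_j\le1/2\}$.

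\emph{Step 4: transport of the sign.} Let $a\in\mathcal U$. By Step~3, $\xi_j>1/2$ for some $j$. The segment from the $j$-th vertex to $\xi$ avoids $\mathcal C$. This is clear if $\xi$ is the vertex. Otherwise, the prolongation of the segment beyond $\xi$ reaches a point with $j$-th coordinate $1/2$, which lies in $\mathcal C$. A point of $\mathcal C$ on the segment would then force $\xi\in\mathcal C$ by convexity.

With the signs of the coordinates $z_k^Ta$ kept fixed, the segment lifts to a path in $\mathcal U$ from $a$ to $\pm z_j$. Since $f$ is even, Step~1 shows that $f(a)$ and $f(z_j)$ have the same sign.

The body axes lie in $\mathcal U$ because $\rho<\rho_*(J)$. They are assigned three different indices $j$, because $\sum_i(z_j^Tb_i)^2=1$. Consequently, $\prod_if(b_i)=\prod_in_iv_i$ has the sign of $\prod_jf(z_j)$, and \eqref{eq:principal} yields \eqref{eq:sign}.
\end{proof}

\begin{proposition}\label{prop:matrix}
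Let $J\succ0$ be a $3\times3$ matrix and let $0\le\rho<1$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item $\rho<\rho_*(J)$;
\item $I^{-1}J$ is a P-matrix for every $I\in\Ir(J)$;
\item $I^{-1}J$ is diagonally stable for every $I\in\Ir(J)$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:matrix}]
By \eqref{eq:Kset}, it suffices to consider $M\in\Kr(J)$. The principal minors of $M$ are $M_{ii}$, $(\det M)(M^{-1})_{ii}$ and $\det M>0$. So (i) and (ii) are equivalent by Lemma~\ref{lem:ell}, and (iii) implies (ii) by Lemma~\ref{lem:BBP}.

Now assume (i), and suppose that some element of $\Kr(J)$ is not diagonally stable. Diagonal stability is an open condition. On the segment from $\Id$ to that element, there is therefore a first matrix $M$ that is not diagonally stable. It belongs to $\Kr(J)$, so it is a P-matrix. Normalize the diagonal Lyapunov matrices of the preceding points to unit trace and pass to a subsequential limit. This gives a nonzero diagonal $D\succeq0$ with
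\[
Q=DM+M^TD\succeq0.
\]

\emph{Step 1: $D$ is nonsingular.} If $D_{ii}=0$, then $Q_{ii}=0$, so $Q_{ji}=D_{jj}M_{ji}=0$ for all $j$. After a permutation of the indices, $M=[M_1,N;\ 0,M_2]$, where the diagonal blocks are P-matrices of orders one and two. By Lemma~\ref{lem:BBP}, they have diagonal Lyapunov matrices $D_1$ and $D_2$. A Schur complement shows that $\diag(\delta D_1,D_2)$ is a Lyapunov matrix for $M$ when $\delta>0$ is small, which is a contradiction.

Hence $D\succ0$. Diagonal similarities preserve diagonal stability, so by \eqref{eq:scale} it may be assumed that $D=\Id$, that is, $M+M^T\succeq0$.

\emph{Step 2: the symmetric part has rank one.} Lemma~\ref{lem:BBP} provides a nonzero $X\succeq0$ with $(MX)_{ii}\le0$ for all $i$. On the other hand, $2\tr(MX)=\tr((M+M^T)X)\ge0$. It follows that
\begin{equation}
(MX)_{ii}=0\quad(i=1,2,3),\qquad (M+M^T)X=0.
\label{eq:cert}
\end{equation}
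If $X=xx^T$, then $x_i(Mx)_i=0$ for all $i$, so the principal submatrix of $M$ on the support of $x$ is singular. This is impossible for a P-matrix. Thus $X$ has rank at least two. Since $\tr M>0$, \eqref{eq:cert} shows that $M+M^T$ has rank one and $X$ has rank two. Hence $M=nn^T+v^\times$ with $Xn=0$. By \eqref{eq:squares}, all $n_i$ and $v_i$ are nonzero.

\emph{Step 3: the opposite sign.} Since $MX=v^\times X$, the first part of \eqref{eq:cert} states that $v_1X_{23}=v_2X_{31}=v_3X_{12}$. The matrix $L=\diag(n)X\diag(n)$ therefore satisfies $L_{kl}=c/(n_jv_j)$ for $\{j,k,l\}=\{1,2,3\}$ and one constant $c$. The row sums of $L$ vanish, so each of its principal minors of order two equals
\[
L_{12}L_{13}+L_{12}L_{23}+L_{13}L_{23}=c^2\,\frac{n^Tv}{\prod_in_iv_i}.
\]
This number is positive, because $L\succeq0$ has rank two. That contradicts Lemma~\ref{lem:sign}, and (iii) follows.
\end{proof}

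\begin{remark}\label{rem:common}
The Lyapunov matrix has to depend on $I$. Take $J=4\Id-\mathbf 1_3\mathbf 1_3^T$, which has principal moments $1,4,4$ and $\rho_*=\sqrt{2/3}>0.81$. The diagonal Lyapunov matrices valid on all of $\Kr(J)$ form a convex cone that is invariant under permutations of the axes. If this cone is nonempty, it contains $\Id$. Since $\max_ar_J(a)=25/16$, Lemma~\ref{lem:ell} then forces $\rho<0.8$.
\end{remark}

\subsection{Exact margin of the reaching phase}
Diagonal stability is converted into reaching by a Persidskii-type function, following \cite{HKB,KB}.

\begin{lemma}\label{lem:reach}
Let $B=K\Gamma_0$, and suppose that $DB+B^TD\succeq2\nu D$ with $\nu>0$ and $D\succ0$ diagonal. Let $D_{\min}$ and $D_{\max}$ be the extreme diagonal entries of $D$. If $\gamma\nu>\sqrt{D_{\max}/D_{\min}}\;\overline w$, then every solution of \eqref{eq:reach} with $\Gamma=\gamma\Gamma_0$ enters the boundary layer in finite time and remains in it.
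\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:reach}]
Let $V=\sum_iD_{ii}\int_0^{\sigma_i}\sat(y)\,dy$, $V_0=SD_{\min}/2$ and $s=\sat(\sigma)$. If $V\le V_0$, then $|\sigma_i|\le S$ for all $i$, so $\|\sigma\|\le\overline\sigma$. If $V\ge V_0$, then $\|s\|_D^2\ge D_{\min}$, because either some component is saturated or $\|s\|_D^2=2V/S$. In this region,
\[
\dot V=-\gamma s^TDBs+s^TDw\le-\|s\|_D\big(\gamma\nu\|s\|_D-\sqrt{D_{\max}}\,\overline w\big)
\]
is bounded above by a negative constant.
\end{proof}

The negative results rest on one observation. For $s\in\{-1,1\}^3$ and constant $w$, the right-hand side of \eqref{eq:reach} equals the constant vector $x=w-K\Gamma s$ on the set $\mathcal O_s=\{\sigma:\ s_i\sigma_i\ge S\ \forall i\}$. Hence
\begin{equation}
s_ix_i>0\ \ \forall i\quad\Longrightarrow\quad \sigma(t)=\sigma(0)+tx\ \text{ for all }t\ge0\text{ and all }\sigma(0)\in\mathcal O_s.
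\label{eq:escape}
\end{equation}

\begin{proposition}\label{prop:margin}
Consider \eqref{eq:reach} with any $J\succ0$.
\begin{enumerate}[(i)]
\item If $\rho<\rho_*(J)$, then every diagonal $\Gamma_0\succ0$ has the reaching property, and the load property holds.
\item If $\rho_*(J)<\rho<1$, then some diagonal $\Gamma_0\succ0$ lacks the reaching property, and the load property fails. In both cases, for every $\gamma>0$ and $S>0$, an open set of initial values gives unbounded solutions.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:margin}]
(i) For each $I\in\Ir(J)$, Proposition~\ref{prop:matrix} gives a diagonal $D\succ0$ with $DK+K^TD\succ0$. Multiplying this inequality on both sides by $\Gamma_0$ shows that $D\Gamma_0$ is a Lyapunov matrix for $B=K\Gamma_0$. The hypothesis of Lemma~\ref{lem:reach} then holds with this matrix and one $\nu>0$ on a neighborhood of $I$. Finitely many such neighborhoods cover the compact set $\Ir(J)$, which provides the constant $C$.

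For the load property, put $\ell=K^{-1}w/\gamma$ and $s=\sat(\sigma)$, and take
\[
V=\sum_iD_{ii}\int_{S\ell_i}^{\sigma_i}(\sat(y)-\ell_i)\,dy.
\]
Since $\|\ell\|_\infty<1$, $V$ is positive definite about $S\ell$ and radially unbounded. Moreover, $\dot V=-\gamma(s-\ell)^TDK(s-\ell)<0$ for $\sigma\ne S\ell$.

(ii) Label the axes so that $\rho^2r_J(b_1)>1$. By Lemma~\ref{lem:ell} and \eqref{eq:Kset}, the first column of $K$ ranges over a solid ellipsoid containing points with negative first coordinate. So $I\in\Ir(J)$ can be chosen with $K_{11}<0$ and $K_{21}K_{31}\ne0$. Set $s_i=-\sign(K_{i1})$, so that $s_1=1$, and set $y=(1,\delta s_2,\delta s_3)^T$. For small $\delta\in(0,1)$, $s_i(Ky)_i<0$ for all $i$. Consider the two choices
\[
\Gamma=\gamma\diag(1,\delta,\delta),\quad w=0,\qquad\text{and}\qquad \Gamma=\gamma\Id,\quad w=\gamma K(s-y).
\]
The second has $\|K^{-1}w\|_\infty=(1-\delta)\gamma<\gamma$. Both give $x=-\gamma Ky$, and \eqref{eq:escape} applies.
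\end{proof}

The constant $C$ above comes from compactness. A closed-form gain follows from the classical estimate for symmetrized products of positive definite matrices \cite{Strang}, and it covers the whole margin in a frequent case.

\begin{corollary}\label{cor:gain}
Let $D=\diag(J_{11},J_{22},J_{33})$, $\kappa_0=\kappa(D^{-1/2}JD^{-1/2})$ and $\rho_0=2\sqrt{\kappa_0}/(1+\kappa_0)$. If $\rho<\rho_0$, every common gain
\begin{equation}
\gamma>\frac{1-\rho^2}{1-\rho/\rho_0}\,\sqrt{\frac{\max_iJ_{ii}}{\min_iJ_{ii}}}\;\overline w
\label{eq:gain}
\end{equation}
enforces the boundary layer for all $I\in\Ir(J)$. If at least one product of inertia of $J$ vanishes, then $\rho_0=\rho_*(J)$.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:gain}]
Let $J'=D^{-1/2}JD^{-1/2}$. By \eqref{eq:Kset} and \eqref{eq:scale}, the matrix $M=(1-\rho^2)D^{1/2}KD^{-1/2}$ lies in $\Kr(J')$. Lemmas~\ref{lem:Kant} and~\ref{lem:ell} give $a^TMa\ge1-\rho/\rho_0$ for all unit vectors $a$. Hence Lemma~\ref{lem:reach} applies with $\nu=(1-\rho/\rho_0)/(1-\rho^2)$.

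Suppose that $J_{13}=0$, and put $c^2=(J'_{12})^2+(J'_{23})^2$. The eigenvalues of $J'$ are $1$ and $1\pm c$, so $\rho_0^2=1-c^2=\det J'$. The largest principal minor of order two of $J'$ equals $1$, so $\rho_*^2=\det J'$ as well.
\end{proof}

\subsection{Common gain}
Proposition~\ref{prop:margin} leaves room for the particular ratio $\Gamma_0=\Id$ to work beyond $\rho_*$. Whether it works for all inertias is governed by
\[
m=\min_im_i,\qquad m_i=J_{ii}-\sum_{j\ne i}|J_{ij}|.
\]
Item (i) below combines the kinetic energy function of \cite{SL} with the diagonal dominance inequality for repeated nonlinearities \cite{DRMJ}. Item (ii) shows that the resulting gain cannot be lowered.

\begin{proposition}\label{prop:dominant}
Consider \eqref{eq:reach} with $\Gamma=\gamma\Id$, and let $W\ge0$.
\begin{enumerate}[(i)]
\item If $\gamma m>W$, then for every $I\succ0$ and every perturbation with $\|Iw\|\le W$,
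\[
\limsup_{t\to\infty}\|\sigma(t)\|\le\sqrt{\kappa(I)}\;\frac{SW}{\gamma m}.
\]
\item If $\gamma m<W$, there are a physical $I$ and a constant $w$ with $\|Iw\|=W$ for which an open set of solutions is unbounded.
\end{enumerate}
Consequently, $\Id$ has the reaching property for every $\rho<1$ if $m>0$, and lacks it for some $\rho<1$ if $m<0$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:dominant}]
(i) With $s=\sat(\sigma)$ and $\chi_{ij}=\sign(J_{ij})$,
\[
\sigma^TJs=\sum_im_i\sigma_is_i+\sum_{i<j}|J_{ij}|(\sigma_i+\chi_{ij}\sigma_j)(s_i+\chi_{ij}s_j).
\]
The second sum is nonnegative, because the saturation is odd and nondecreasing. Also, $\sigma_is_i\ge\sigma_i^2/\max\{S,\|\sigma\|\}$. Thus $V=\sigma^TI\sigma/2$ satisfies
\[
\dot V\le-\|\sigma\|\big(\gamma m\min\{1,\|\sigma\|/S\}-W\big).
\]
For any $R>SW/(\gamma m)$, this is bounded above by a negative constant on $\|\sigma\|\ge R$. So eventually $V\le\|I\|R^2/2$, which gives the claim.

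(ii) Let $m=m_1$, and take $s_1=1$ and $s_j=-\sign(J_{1j})$ for $j=2,3$. The vector $y=Wb_1-\gamma Js$ has $y_1=W-\gamma m>0$. Hence $x=(1,\delta s_2,\delta s_3)^T$ satisfies $x^Ty>0$ for small $\delta>0$.

Take a plane containing $x$ and $y$, and in it a unit vector $x_\perp$ orthogonal to $x$. On this plane, let $I$ act as $yy^T/(x^Ty)+x_\perp x_\perp^T$, which is positive definite there. Assign the larger of its two eigenvalues to the normal direction. Then $I$ is physical and $Ix=y$. With $w=WI^{-1}b_1$, one has $w-\gamma Ks=x$, and \eqref{eq:escape} applies.

For the last statement, note that $\|I\|$ and $\kappa(I)$ are bounded on $\Ir(J)$, so (i) gives the reaching property when $m>0$. When $m<0$, use (ii) with $W=0$. The divergence then persists under any positive rescaling of $\gamma$ or $I$, and a small multiple of $I$ lies in some $\Ir(J)$.
\end{proof}

The entries of $J$ depend on the body frame in which the saturation is applied. The next statement involves only the principal moments.

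\begin{corollary}\label{cor:kappa}
Let $\kappa=\kappa(J)$ and $\kappa_c=2+\sqrt3$.
\begin{enumerate}[(i)]
\item If $\kappa<\kappa_c$, then $\Id$ has the reaching property in every body frame, for every $\rho<1$.
\item If $\kappa>\kappa_c$, it has this property in every body frame for $\rho<2\sqrt\kappa/(\kappa+1)$, and lacks it in some body frame for $2\sqrt{\kappa\kappa_c}/(\kappa+\kappa_c)<\rho<1$.
\end{enumerate}
The two bounds in (ii) differ by a factor smaller than $\sqrt{\kappa_c}<2$.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:kappa}]
Let $\alpha_1\le\alpha_3$ be the extreme eigenvalues of $J$, with orthonormal eigenvectors $z_1$ and $z_3$.

(i) The first diagonal entry of $(J-\alpha_1\Id)(\alpha_3\Id-J)\succeq0$ gives
\[
\tfrac12(|J_{12}|+|J_{13}|)^2\le J_{12}^2+J_{13}^2\le(\alpha_3-J_{11})(J_{11}-\alpha_1)\le\frac{(\kappa-1)^2}{4\kappa}J_{11}^2.
\]
For $\kappa<\kappa_c$ one has $(\kappa-1)^2<2\kappa$, so $m_1>0$. The other rows are treated alike, and Proposition~\ref{prop:dominant} applies.

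(ii) The first claim follows from Lemma~\ref{lem:Kant} and Proposition~\ref{prop:margin}. For the second, let $a=\mathbf 1_3/\sqrt3$. The angle $2\vartheta$ between $a$ and $b_1$ satisfies $\tan^2\vartheta=1/\kappa_c$. Choose the body frame so that
\[
b_1=z_1\cos\vartheta+z_3\sin\vartheta,\qquad a=z_1\cos\vartheta-z_3\sin\vartheta.
\]
In the inner product defined by $J$, the cosine of the angle between these vectors is $(\kappa_c-\kappa)/(\kappa_c+\kappa)<0$. So a negative multiple of $b_1$ lies at $J$-distance $2\sqrt{\kappa\kappa_c}\,\|a\|_J/(\kappa+\kappa_c)$ from $a$. It is an interior point of the ellipsoid of Lemma~\ref{lem:ell}. Hence, for some $I\in\Ir(J)$, all three components of $K\mathbf 1_3$ are negative. Now \eqref{eq:escape} applies with $s=\mathbf 1_3$ and $w=0$.
\end{proof}

\subsection{Divergence of the nonlinear closed loop}
The last result shows that, even for a common gain and without disturbances, $\rho_*$ cannot be replaced by any larger function of $\rho_*$.

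\begin{proposition}\label{prop:example}
Let $0<p<\rho<1$. There are physical matrices $J$ and $I\in\Ir(J)$ with $\rho_*(J)=p$, and numbers $x_1,x_2>0$, such that the following holds for $\Gamma=\gamma\Id$.
\begin{enumerate}[(i)]
\item For every $\gamma>0$ and $S>0$, system \eqref{eq:reach} with $w=0$ has an open set of unbounded solutions.
\item Consider the full system \eqref{eq:plant}--\eqref{eq:law} with $d=0$, $\omega(0)=h(0)=0$ and $q(0)=q_0$. Suppose that $\|\omega^*\|\le\overline\omega$ everywhere, that $\omega^*$ is continuous at $q_0$, and that $\omega_i^*(q_0)<-S$ for $i=1,2$. Then, for all sufficiently large $\gamma$, every solution satisfies
\[
\omega_i(t)=\gamma x_it,\qquad i=1,2,\quad t\ge0.
\]
Hence the wheel momentum $h=-I\omega$ reaches any prescribed limit.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $c=\sqrt{1-p^2}$ and $0<\delta<\min\{c\rho/(\rho+p),\ (\rho-p)/(c\rho)\}$. Define
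\[
J_b=\begin{bmatrix}\delta^2&-c\delta\\-c\delta&1\end{bmatrix},\qquad
I_b=\begin{bmatrix}(1-\rho p)\delta^2&-c\delta\\-c\delta&1+\rho p\end{bmatrix},
\]
and set $J=\diag(J_b,\|J_b\|)$ and $I=\diag(I_b,\|I_b\|)$. The blocks are positive definite, with determinants $\delta^2p^2$ and $\delta^2p^2(1-\rho^2)$. Both $J$ and $I$ have a repeated largest eigenvalue, so they are physical, and \eqref{eq:rho} gives $\rho_*(J)=p$. Direct multiplication confirms that
\[
K_b=I_b^{-1}J_b=\frac1{p(1-\rho^2)}\begin{bmatrix}p+\rho&-c\rho/\delta\\c\rho\delta&p-\rho\end{bmatrix}.
\]
The eigenvalues of $K_b$ are $1/(1\pm\rho)$, so $(1-\rho)J_b\preceq I_b\preceq(1+\rho)J_b$. The same inequalities pass to the norms, whence $I\in\Ir(J)$. By the choice of $\delta$, the vector $(x_1,x_2)^T=-K_b(1,1)^T$ has positive components.

(i) The matrix $K$ is block diagonal. On the set $\sigma_1,\sigma_2\ge S$, one thus has $\dot\sigma_i=\gamma x_i>0$ for $i=1,2$.

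(ii) From \eqref{eq:plant}, $\dot H=-\omega^\times H$. Hence $H\equiv0$ and $\dot\omega=-\gamma K\sat(\sigma)$. Choose $\beta>0$ with $-\omega_i^*(q_0)>S+2\beta$ for $i=1,2$, and let
\[
t_0=\frac{\overline\omega+\lambda+S+\beta}{\gamma\min\{x_1,x_2\}}.
\]
On $[0,t_0]$, $\|\omega\|\le\sqrt3\,\gamma\|K\|t_0$, and this bound does not depend on $\gamma$. So $q$ and $q^*$ stay within $O(1/\gamma)$ of $q_0$ on this interval. For large $\gamma$, it follows that
\begin{equation}
\gamma x_it-\omega_i^*+\lambda e_{\epsilon,i}\ge S+\beta,\qquad i=1,2,
\label{eq:stay}
\end{equation}
on $[0,t_0]$. For $t\ge t_0$, \eqref{eq:stay} follows from $\|\omega^*\|\le\overline\omega$ and $\|e_\epsilon\|\le1$.

Put $\zeta_i=\omega_i-\gamma x_it$. By \eqref{eq:stay}, $\sigma_i\ge S+\beta+\zeta_i$ at all times. Thus $\dot\zeta_1=\dot\zeta_2=0$ whenever $|\zeta_1|,|\zeta_2|<\beta$. Both functions are continuous and start at zero, so they vanish identically.
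\end{proof}

\begin{remark}
The APF of \cite{MR} with no forbidden zones meets the hypotheses of (ii). In its conic region, $\omega^*$ has norm $\overline\omega/2$ and lies along the eigenaxis. The initial attitude can therefore be chosen with $\omega^*(q_0)=-\overline\omega\,(1,1,0)^T/(2\sqrt2)$. It then suffices that $\overline\sigma\le\overline\omega/2$, as in the tuning of \cite{MR}.
\end{remark}

\begin{remark}\label{rem:linear}
Linearization does not detect this failure. With $e_\omega=\omega-\omega^*$, the linearized loop is $\dot e_\epsilon=e_\omega/2$, $\dot e_\omega=-gK(e_\omega+\lambda e_\epsilon)$, where $g>0$. For every $I\succ0$, the matrix $K$ is diagonalizable with positive eigenvalues $k$. Each mode has the Hurwitz characteristic polynomial $z^2+gkz+gk\lambda/2$.
\end{remark}

\section{NUMERICAL EXAMPLE}
This section evaluates the formulas for two spacecraft. No simulation is involved, and inertias are in kg\,m$^2$.

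\subsection{DEMETER}
The satellite considered in \cite{MR} has $J=[30,-3,0;\ -3,30,-2;\ 0,-2,40]$. The maximum in \eqref{eq:rho} is attained at $i=2$, and
\[
\rho_*=\rho_0=\sqrt{74/75}\approx0.9933.
\]
By \eqref{eq:gain}, a common gain of $1.75\,\overline w$ suffices for $\rho=0.5$, where the argument of \cite{MR} ceases to apply. A gain of $2.34\,\overline w$ suffices for $\rho=0.9$.

Entrywise uncertainty is covered as follows. Here $c=1/\sqrt{75}$ in the proof of Corollary~\ref{cor:gain}. A symmetric error with $|I_{ij}-J_{ij}|\le\varepsilon|J_{ij}|$ has norm at most $\varepsilon(1+c)$ after the diagonal scaling, while $J'\succeq(1-c)\Id$. It thus corresponds to $\rho\le1.262\,\varepsilon$, which is below $\rho_*$ for every $\varepsilon\le78\%$.

Finally, $m=25$. At the gain $\gamma=2\cdot10^{-4}$ of \cite{MR}, Proposition~\ref{prop:dominant} bounds $\sigma$ for every positive definite inertia, provided that $\|Iw\|\le W<5\cdot10^{-3}$ Nm.

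\subsection{A slender spacecraft}
Consider
\[
J=\begin{bmatrix}10&-30&0\\-30&100&0\\0&0&109\end{bmatrix},\qquad
I=\begin{bmatrix}8&-30&0\\-30&120&0\\0&0&127.5\end{bmatrix}.
\]
The principal moments are about $(0.92,\ 109,\ 109.08)$ and $(0.47,\ 127.5,\ 127.53)$, so both matrices are physical. No entry is in error by more than $20\%$, which is the design level of \cite{MR}. However, $\rho_*=1/\sqrt{10}\approx0.32$, and the smallest principal moment is in error by about $49\%$.

The upper block of $K$ is $[5,-10;\ 1,-5/3]$. The proof of Proposition~\ref{prop:example} applies with $(x_1,x_2)=(5,2/3)$. At all large gains this spacecraft spins up from rest, although its linearized loop is stable by Remark~\ref{rem:linear}.

\section{CONCLUSIONS}
For the three-axis boundary layer SMC law with nominal inertia premultiplication, the number $\rho_*$ in \eqref{eq:rho} is the exact threshold of relative inertia error for reaching with arbitrary gain ratios and for rejecting constant loads at full authority. It is close to one for DEMETER, and it can be arbitrarily small for slender bodies controlled in non-principal axes. The limit belongs to the control law and not to the spacecraft. By Proposition~\ref{prop:dominant}, the limit on reaching with a common gain disappears if $J$ is replaced by its diagonal in \eqref{eq:law}.

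Two questions are not settled here. The first is the exact reaching margin of a freely chosen common gain for a given $J$ that is not strictly diagonally dominant. This margin is at least $\rho_*$, and Corollary~\ref{cor:kappa} determines its worst value over body frames only within a factor of two. The second is the effect of time-varying inertia, sampling and wheel dynamics on these thresholds.

\end{document}
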